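# Minimax Occupancy Estimation in Low-Rank MDPs with Density Features

Claude

*Autonomous unpublished manuscript*

## Abstract

In a low-rank MDP, every state occupancy lies in the span of the right factor of the transition kernel, called the density features. Huang, Chen and Jiang (2023) showed that a learner given these features, or a class $\Upsilon$ containing them, can estimate the occupancies of all policies in a class $\Pi$ to $\ell_1$ error $\varepsilon$. Their algorithm uses $\tilde O(\mathsf d^5K^2H^5\log(|\Pi||\Upsilon|)/\varepsilon^2)$ episodes, where $\mathsf d$ is the rank, $K$ the number of actions and $H$ the horizon. Under the same assumptions, we reduce this to
$$
\tilde O\left(\frac{\mathsf dKH\,(\mathsf d+\log|\Pi|+\log|\Upsilon|)}{\varepsilon^2}+\frac{\mathsf dKH^2(\mathsf d+\log|\Upsilon|)}{\varepsilon}\right).
$$
We prove that the first term is necessary. This determines the minimax rate up to logarithms for $\varepsilon\le 1/H$, with known or unknown features. When $\log|\Upsilon|\ge\mathsf d$ and $\log|\Pi|\ge H$, the second term is also necessary up to logarithms, and the restriction to $\varepsilon\le1/H$ disappears.

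## 1 Introduction

Most guarantees for reinforcement learning in low-rank MDPs use knowledge of the left factor of the transition kernel, which represents value functions, or knowledge of both factors. Huang, Chen and Jiang (2023) showed that the right factor is enough when combined with a policy class. Their algorithm FORCE explores without rewards and estimates the state distribution of every policy at every step. These estimates can then be used to optimize any reward, or any Lipschitz function of the occupancies.

The sample complexity of FORCE grows as $\mathsf d^5K^2H^5$, and we know of no later improvement under its assumptions. Its analysis adds estimation errors across levels, converts them into coverage errors, and adds those across levels again. This leaves a basic question open:

> *How many episodes does occupancy estimation with density features require?*

Our contributions are as follows.

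1. **Off-policy estimation (Section 3).** We give an estimator whose leading error term does not grow with the horizon. It combines importance weights that balance the flow on every time interval with a correction fitted backward in time. It needs no value function class.

2. **Online exploration (Section 4).** We find such weights for all policies using only $\tilde O(\mathsf d)$ roll-in policies per level. This gives our main result, Theorem 2. The same algorithm handles known features and representation learning, without a reachability assumption.

3. **Hardness (Section 5).** We match the $1/\varepsilon^2$ term in all parameters. We also show that representation learning forces a term of order $H^2/\varepsilon$.

4. **Implications.** The cost of reward-free policy optimization falls from $\tilde O(\mathsf d^5K^2H^7\log(|\Pi||\Upsilon|)/\varepsilon^2)$ to $\tilde O(\mathsf dKH^3(\mathsf d+\log(|\Pi||\Upsilon|))/\varepsilon^2)$.

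These guarantees are statistical. Like FORCE, our algorithm enumerates policies. It uses $\tilde O(\mathsf dH)$ adaptive batches, whereas FORCE uses $H$. Appendix A discusses related work and the sources of our techniques.

## 2 Preliminaries

**Markov decision processes.** The MDP has a measurable state space $\mathcal X$, $K$ actions, horizon $H$, a known initial density $d_0$, and transition densities $P_h(x'\mid x,a)$ for $h\in[H]=\{0,\dots,H-1\}$. The learner is given a finite class $\Pi$ of Markov policies, which may be randomized. The density of $x_h$ under $\pi$ is $d_h^\pi$.

**Low-rank MDPs.** We use the following assumption throughout.

**Assumption 1.** For each $h\in[H]$,
$$P_h(x'\mid x,a)=\phi_h^*(x,a)^\top\mu_h^*(x'),\qquad \|\phi_h^*(x,a)\|_\infty\le1.$$
The learner knows a finite class $\Upsilon_h\ni\mu_h^*$ of integrable maps $\mathcal X\to\mathbb R^{\mathsf d}$.

Write $|\Upsilon|=\max_h|\Upsilon_h|$, so known features correspond to $|\Upsilon|=1$. A *candidate space* at level $h\ge1$ is the span of the coordinates of some $\mu\in\Upsilon_{h-1}$. The true one is denoted $\mathcal V_h^*$.

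**Notation.** We write $\langle p,f\rangle=\int pf$ and $p\wedge q=\min(p,q)$. For a sequence $\beta$, let $\beta[i,j]=\sum_{h=i}^j\beta_h$. The letters $c,C$ denote positive absolute constants. The notation $\tilde O$ hides polylogarithmic factors in $\mathsf d,K,H,1/\varepsilon$ and $\log(|\Pi||\Upsilon|/\delta)$.

For a fixed policy $\pi$, let $\mathbf P_h$ be the operator that moves a density from level $h$ to level $h+1$. It contracts $\ell_1$ and has range in $\mathcal V_{h+1}^*$. Its adjoint is $(\mathbf P_h^\top g)(x)=\mathbb E_\pi[g(x_{h+1})\mid x_h=x]$. Put $\mathbf P_{i:j}=\mathbf P_{j-1}\cdots\mathbf P_i$.

For $p,q\ge0$, define
$$\chi(p,q)=\frac{(p-q)^2}{p+q},\qquad \Delta(p,q)=\int\chi(p,q),$$
with $0/0=0$. The function $\chi$ is homogeneous of degree one and $3$-Lipschitz in each argument. Pointwise,
$$p\le3q+2\chi(p,q),\qquad \chi(\mathbf P_hp,\mathbf P_hq)\le\mathbf P_h\chi(p,q).\tag{1}$$
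The first inequality holds because $\chi(p,q)\ge(p-q)/2$ when $p\ge3q$. The second is Cauchy–Schwarz.

**Learning setup.** After interacting with the MDP, the learner must output estimates satisfying $\|\hat d_h^\pi-d_h^\pi\|_1\le\varepsilon$ for all $\pi\in\Pi$ and $h\in[H]$, with probability at least $1-\delta$.

Our algorithms have one parameter, a batch size $m\ge2$. Set $\lambda=1/300$ and
$$\eta=\frac{C_0K}{m}\left(\mathsf d\log m+\log\frac{H|\Upsilon|}{\delta}+\frac{\log|\Pi|}{H}\right),\tag{2}$$
where $C_0$ is a sufficiently large absolute constant. We always take $m$ large enough that $\eta\le1$.

## 3 Off-policy occupancy estimation

Suppose each level $h\in[H]$ has a *cover*, which is a list of $k_h$ policies. Assume $1\le k_h\le m$ and $k_0=1$. Let $S_h$ be the **sum** of their level-$h$ occupancies. The learner does not know $S_h$, except that $S_0=d_0$.

A *fresh dataset* contains $k_hm$ independent tuples $(x,a,x')$ at each level $h$. Each tuple comes from its own episode, which follows a uniformly chosen member of the cover to level $h$ and then takes a uniform action. For a target policy $\pi$ and level-$h$ data $\mathcal D_h$, define
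$$E_h[F]=\int S_h(x)\,\mathbb E_\pi[F(x,x_{h+1})\mid x_h=x]\,dx,\qquad
\hat E_h[F]=\frac Km\sum_{(x,a,x')\in\mathcal D_h}\pi_h(a\mid x)F(x,x').$$
On a fresh dataset, $\hat E_h[F]$ is unbiased for $E_h[F]$. The proofs for this section are in Appendix B.

### 3.1 Balanced importance weights

We first construct finite function classes. Let $[u/p]$ be the ratio $u/p$ clipped to $[-1,1]$ where $p>0$, and zero elsewhere. For a finite-dimensional space $\mathcal V\subset L^1$, fix an $m^{-2}$-net $\mathcal N(\mathcal V)$ of its unit ball, of size at most $(3m^2)^{\dim\mathcal V}$. Put
$$\mathcal R(\mathcal V)=\{0\}\cup\{[u/p]:u,p\in\mathcal N(\mathcal V)\}.$$
With $\mathcal V,\mathcal V'$ ranging over the candidate spaces at level $h\ge1$, define
$$\mathcal W_h=\bigcup_{\mathcal V}\{r_+:r\in\mathcal R(\mathcal V)\},\qquad
\mathcal G_h=\bigcup_{\mathcal V}\bigcup_{w\in\mathcal W_h}\mathcal R(\mathcal V+w\mathcal V),$$
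$$\mathcal F_h=\bigcup_{\mathcal V,\mathcal V'}\{\mathbf 1[u>0]:u\in\mathcal N(\mathcal V+\mathcal V')\}.$$
Set $\mathcal W_0=\{0,1\}$ and $\mathcal G_0=\{0\}$. Each class has log-cardinality $O(\mathsf d\log m+\log|\Upsilon|)$.

Fix $\pi$ and weights $w_h\in\mathcal W_h$ with $w_0=1$. Write
$$z_h=w_hS_h,\qquad y_{h+1}=\mathbf P_hz_h.$$
If $z_h=y_h$ at every level, then $z_h=d_h^\pi$. We test these equations jointly over intervals.

For $0\le i<j<H$, a *test on $(i,j]$* is a sequence of measurable functions $U_h:\mathcal X\to[-1,1]$ that vanish for $h\notin(i,j]$. Put $\nabla_hU(x,x')=U_h(x)-U_{h+1}(x')$ and
$$\mathcal L(U)=\sum_hE_h[w_h\nabla_hU]=\sum_{h=i+1}^j\langle z_h-y_h,U_h\rangle,\qquad
\mathcal E(U)=\sum_hE_h[w_h(\nabla_hU)^2].$$
Inside $E_h$ and $\hat E_h$, weights are always evaluated at $x$.

**Definition 1 (Balanced weights).** The weights are *balanced* for $\pi$ if there are numbers $\beta_h\ge\eta$ with $\sum_{h\in[H]}\beta_h\le25H\eta$ such that
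$$\mathcal L(g)\le2\lambda\,\mathcal E(g)+\beta[i,j]\tag{3}$$
for every interval $(i,j]$ and every test $g$ on it with $g_h\in\mathcal G_h$.

Value functions need not belong to $\mathcal G_h$. The low-rank structure nevertheless extends (3) to them.

**Lemma 1.** For balanced weights, every test $U$ on $(i,j]$ satisfies
$$\mathcal L(U)\le\tfrac18\mathcal E(U)+C\beta[i,j].$$

The next lemma gives two consequences. Its second part uses the recursive clipping of Huang, Chen and Jiang (2023).

**Lemma 2.** For balanced weights and $0\le i\le j<H$:

1. $\Delta(z_j,\mathbf P_{i:j}z_i)\le C\beta[i,j]$.
2. The *clipped flow from $z_i$*, defined by $p_i=z_i$ and $p_{h+1}=\mathbf P_h(p_h\wedge3S_h)$, satisfies
$$\sum_{h=i}^j\|(p_h-3S_h)_+\|_1\le C\beta[i,j].$$

When $H\eta\le1$, part 1 gives $\ell_1$ error $O(\sqrt{H\eta})$. The following correction removes the factor $\sqrt H$.

### 3.2 A correction without a value function class

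A *query* is a triple $(\pi,T,f)$ with $1\le T\le H$ and $f:\mathcal X\to[0,1]$. Its answer is $J=\langle d_T^\pi,f\rangle$.

For $\mathbf v=(v,v')\in\mathcal I_h:=(\mathcal W_h\cup3\mathcal W_h)^2$, define the concave quadratic
$$u_{\mathbf v}(x,t)=(v'(x)-v(x))\,t+\chi(v(x),v'(x))(1-t^2).$$
We fit $g_h(x)$ to do nearly as well as the label $g_{h+1}(x')$ on all these utilities at once.

> **Algorithm 1: Corrected evaluation**
>
> *Input:* a query $(\pi,T,f)$, weights for $\pi$, and two independent fresh datasets.
>
> 1. Set $g_T=f$.
> 2. For $h=T-1,\dots,0$, initialize $\omega_1\equiv1$ on $\mathcal I_h$. For $s=1,\dots,k_hm$, define the function
> $$t_s(\cdot)=\arg\max_{t\in[0,1]}\sum_{\mathbf v}\omega_s(\mathbf v)u_{\mathbf v}(\cdot,t),$$
> taking the smallest maximizer. Read the $s$-th level-$h$ tuple $(x,a,x')$ of the first dataset and update
> $$Z_s(\mathbf v)=\pi_h(a\mid x)\,(g_{h+1}(x')-t_s(x))\,\partial_tu_{\mathbf v}(x,t_s(x)),$$
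> $$\omega_{s+1}(\mathbf v)=\omega_s(\mathbf v)\,(1+Z_s(\mathbf v)/144).$$
> Let $g_h$ be the average of the functions $t_s$.
> 3. Using the second dataset, return
> $$\hat J=\langle d_0,g_0\rangle-\sum_{h<T}\hat E_h[w_h\nabla_hg].$$

The functions $g_h$ need not be close to the true value functions. Their guarantee is stated through the potential
$$\Psi(p,q;g)=\langle q-p,g\rangle+\langle\chi(p,q),1-g^2\rangle.$$
Fix a finite set $\mathcal Q$ of queries and put $\nu=K\log(8|\mathcal Q|/\delta)/m$.

**Lemma 3.** For each query, with probability at least $1-\delta/(4|\mathcal Q|)$, there are $\zeta_h\ge0$ with $\sum_{h<T}\zeta_h\le C(H\eta+\nu)$ and the following property. For every $h<T$ and $(v,v')\in\mathcal I_h$, the functions $p=vS_h$ and $q=v'S_h$ satisfy
$$\Psi(\mathbf P_hp,\mathbf P_hq;g_{h+1})+\tfrac12E_h[\chi(v,v')(\nabla_hg)^2]\le\Psi(p,q;g_h)+\zeta_h.\tag{4}$$

### 3.3 Error of the corrected estimate

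The bias of $\hat J$ pairs errors in the weights with later errors in the correction. The key estimate bounds this pairing on adjacent intervals.

**Lemma 4.** Suppose the weights are balanced and (4) holds. For $0\le i<j<l\le T$,
$$\left|\langle z_j-\mathbf P_{i:j}z_i,\ \mathbf P_{j:l}^\top g_l-g_j\rangle\right|\le C\big(\beta[i,l-1]+\zeta[j,l-1]\big).$$

A dyadic decomposition writes the bias as a sum of such terms, using each level only $O(\log(2H))$ times.

**Theorem 1 (Off-policy evaluation).** Suppose Assumption 1 holds. Fix the covers, the queries $\mathcal Q$, and balanced weights for each queried policy. Then draw two fresh datasets, shared by all queries. With probability at least $1-\delta/2$, every query satisfies
$$|\hat J-J|\le C\left(\sqrt\nu+(H\eta+\nu)\log(2H)\right).$$

## 4 Online policy cover construction

It remains to find covers that admit balanced weights for every policy. We use an empirical form of (3).

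**Definition 2 (Certificate).** A *certificate* for $\pi$ consists of weights $w_h\in\mathcal W_h$ with $w_0=1$, and numbers $\eta_h\ge0$ with $\sum_{h\in[H]}\eta_h\le23H\eta$, such that
$$\sum_{h=i}^j\hat E_h\big[w_h\big(\nabla_hg-\lambda(\nabla_hg)^2\big)\big]\le\sum_{h=i}^j\eta_h$$
for every interval $(i,j]$ and every test $g$ on it with $g_h\in\mathcal G_h$.

With high probability, a policy without a certificate is poorly covered at some level. Running that policy locates such a level.

> **Algorithm 2: Exploration by certificates**
>
> To *add $\pi$ at level $h$*, append it to that cover and append $m$ tuples to $\mathcal D_h$. Each tuple follows $\pi$ to level $h$ and then takes a uniform action. Write $\hat S_h(f)=\frac1m\sum_{(x,a,x')\in\mathcal D_h}f(x)$.
>
> 1. Add an arbitrary policy at every level $h\in[H]$.
> 2. While some $\pi\in\Pi$ has no certificate on the current data:
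>    - Run $\pi$ for $m$ episodes. Let $\hat p_h(f)$ be the empirical mean of $f(x_h)$.
>    - Choose $1\le h<H$ and $f\in\mathcal F_h$ maximizing $\hat p_h(f)-\frac14\hat S_h(f)$.
>    - Add $\pi$ at level $h$. Abort if $k_h>1300\,\mathsf d\log m$.
> 3. Return the covers and a certificate for each policy.

**Lemma 5.** Algorithm 2 uses $O(m\mathsf dH\log m)$ episodes. With probability at least $1-\delta/2$, it does not abort and all returned weights are balanced.

To obtain densities, run Algorithm 1 on all queries $(\pi,h,f)$ with $f\in\mathcal F_h$. For $h\ge1$, output
$$\hat d_h^\pi\in\arg\min_p\ \max_{f\in\mathcal F_h}\big|\langle p,f\rangle-\hat J(\pi,h,f)\big|,\tag{5}$$
where $p$ ranges over the probability densities in the level-$h$ candidate spaces. Set $\hat d_0^\pi=d_0$.

**Theorem 2 (Online occupancy estimation).** Suppose Assumption 1 holds and $\varepsilon,\delta\in(0,1)$. For a suitable $m$, with probability at least $1-\delta$, the estimates (5) satisfy
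$$\|\hat d_h^\pi-d_h^\pi\|_1\le\varepsilon\qquad\text{for all }\pi\in\Pi,\ 0\le h\le H.$$
The number of episodes is
$$\tilde O\left(\frac{\mathsf dKH\big(\mathsf d+\log(|\Pi||\Upsilon|/\delta)\big)}{\varepsilon^2}+\frac{\mathsf dKH^2\big(\mathsf d+\log(|\Upsilon|/\delta)\big)}{\varepsilon}\right).$$

Up to logarithms, this improves the bound of Huang, Chen and Jiang (2023) by a factor of at least $\mathsf d^3KH^3$ for every $\varepsilon$. For $\varepsilon\le1/H$, the factor is at least $\mathsf d^3KH^4$.

**Corollary 1 (Online policy optimization).** Let $\varepsilon\in(0,1)$ and let per-step rewards lie in $[0,1]$. With probability at least $1-\delta$,
$$\tilde O\left(\mathsf dKH^3\big(\mathsf d+\log(|\Pi||\Upsilon|/\delta)\big)/\varepsilon^2\right)$$
reward-free episodes suffice to find an $\varepsilon$-optimal policy in $\Pi$ for every reward function. For one reward function given in advance, it suffices to use
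$$\tilde O\left(\mathsf dKH^3\left[\frac{\log(2|\Pi|/\delta)}{\varepsilon^2}+\frac{\mathsf d+\log|\Upsilon|}{\varepsilon}\right]\right)$$
episodes.

For a fixed reward, the feature class therefore enters only the $1/\varepsilon$ term. The proofs for this section are in Appendix C.

## 5 Hardness results

The lower bounds allow arbitrary adaptive learners and unlimited computation. They are proved in Appendix D.

**Theorem 3 (Lower bounds).** Let $\mathsf d\ge16$, $K\ge2$, $H\ge C\log\mathsf d$ and $\varepsilon\le c$. Let $N_\Pi\ge(\mathsf dKH)^2$ and $N_\Upsilon\ge1$. Suppose a learner uses at most $N$ episodes and meets the goal of Section 2, with $\delta=1/10$, on every instance of Assumption 1 with $|\Pi|\le N_\Pi$ and $|\Upsilon|\le N_\Upsilon$. Then:

1. $N\ge c\,\mathsf dKH(\mathsf d+\log N_\Pi+\log N_\Upsilon)/\varepsilon^2$.
2. If also $N_\Pi\ge2^H$, then
$$N\ge\frac{c\,\mathsf dKH^2\log N_\Upsilon}{\varepsilon\,\tau^3},\qquad\text{where }\ \tau=\left\lceil\log_2\frac{\mathsf dKH\log_2(2N_\Upsilon)}{\varepsilon}\right\rceil.$$

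In this parameter range and at constant confidence, Theorem 2 is therefore optimal up to logarithms in each of the following cases:

- $\varepsilon\le1/H$;
- the features are known and $\log|\Pi|\ge\mathsf dH\varepsilon$;
- $\log|\Upsilon|\ge\mathsf d$ and $\log_2|\Pi|\ge H$.

## 6 Conclusion

Up to logarithms, occupancy estimation with density features costs $\mathsf dKH(\mathsf d+\log|\Pi|+\log|\Upsilon|)/\varepsilon^2$ episodes when $\varepsilon\le1/H$. At coarser accuracy, representation learning can force quadratic dependence on the horizon. We have not determined whether the term $\mathsf d^2KH^2/\varepsilon$ is necessary with known features, nor the exact $1/\varepsilon$ term when $\log_2|\Pi|<H$. We also do not address computational efficiency at these rates.

## Appendix A: Related works

The closest work is Huang, Chen and Jiang (2023). We take from it the problem, the use of ratios of linear functions as weights, the union over candidate features, and recursive clipping. Here recursive clipping appears only in the analysis.

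A second line of work assumes information about the left factor (Agarwal et al., 2020; Mhammedi et al., 2023). Given a realizable class $\Theta$ of whole transition kernels, Huang and Cheng (2026) obtain the near-optimal rate $\tilde O(\mathsf dKH^4\log|\Theta|/\varepsilon^2)$ for policy optimization in time-inhomogeneous MDPs. They also use a volume argument to obtain linear dependence on the rank. These results do not apply here, since $\phi^*$ is unrestricted. In the other direction, a policy class without any features can require a sample size exponential in the rank (Dann et al., 2021).

Density ratios have been used for exploration together with a realizable value class (Amortila et al., 2024a) or a policy optimization subroutine (Amortila et al., 2024b). Van der Laan and Kallus (2025, 2026) study Bellman calibration and fitted ratios for offline evaluation. Chen et al. (2024) evaluate multiple policies in tabular MDPs by first computing coarse occupancy estimates.

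Several of our ingredients are standard:

- Testing flow equations to learn weights goes back to Liu et al. (2018), and Lemma 2 adapts the total-variance argument of Azar et al. (2013).
- The estimator $\hat J$ has the doubly robust form of Jiang and Li (2016) and Kallus and Uehara (2020).
- The backward fit uses the Prod update (Cesa-Bianchi et al., 2007), in the spirit of defensive forecasting (Vovk et al., 2005) and multicalibration (Hébert-Johnson et al., 2018).
- The dyadic decomposition is the Rademacher–Menshov device, and (5) is a minimum-distance estimate (Yatracos, 1985).
- The cover size is bounded by an eluder argument (Russo and Van Roy, 2013).
- The lower bounds use the waiting state and tree of Domingues et al. (2021), and combination locks with rich observations as in Dann et al. (2021).

To our knowledge, the interval certificates, the bias analysis through Lemmas 1–4, and Theorems 2 and 3 are new.

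## Appendix B: Off-policy estimation proofs (Section 3)

We use the elementary approximation properties of the finite classes, proved in Lemma 7 (Appendix E).

### B.1 Proof of Lemma 1

First fix one level $1\le h<H$. The functions $z_h\pm y_h$ lie in $\mathcal V_h^*+w_h\mathcal V_h^*$ and have norm at most $2m$. By Lemma 7, some $g\in\mathcal G_h$ is within $\eta$ of $(z_h-y_h)/(z_h+y_h)$ in $L^1(z_h+y_h)$.

Viewed as a test on $(h-1,h]$, this function has $\mathcal E(g)=\langle z_h+y_h,g^2\rangle$. Thus (3) gives
$$\Delta(z_h,y_h)-\eta\le2\lambda\big(\Delta(z_h,y_h)+2\eta\big)+\beta[h-1,h],$$
and hence
$$\Delta(z_h,y_h)\le C\beta[h-1,h].\tag{6}$$

Now let $U$ be any test on $(i,j]$. For $i<h\le j$, put
$$g_h^*=\frac{\mathbf P_{h-1}(z_{h-1}U_{h-1})}{y_h}.$$
This is the conditional mean of $U_{h-1}(x)$ given $x'$, under the finite measure that starts from $z_{h-1}$ and takes one step of $\pi$. Its numerator and denominator lie in $\mathcal V_h^*$. Lemma 7 therefore gives $g_h\in\mathcal G_h$ with $\langle y_h,|g_h-g_h^*|\rangle\le\eta$.

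Set $g_h=0$ at other levels, and let $e=U-g$. Jensen's inequality gives
$$\langle y_h,e_h^2\rangle\le E_{h-1}[w_{h-1}(\nabla_{h-1}U)^2]+4\eta.$$
Using $|e_h|\le2$, (1) and (6), we obtain
$$R:=\sum_{h=i+1}^j\langle z_h+y_h,e_h^2\rangle\le\sum_{h=i+1}^j\big(4\langle y_h,e_h^2\rangle+8\Delta(z_h,y_h)\big)\le4\mathcal E(U)+C\beta[i,j].$$
Also $\mathcal E(g)\le3\mathcal E(U)+3R$, and AM–GM gives
$$\mathcal L(e)\le\lambda R+\frac1{4\lambda}\sum_{h=i+1}^j\Delta(z_h,y_h).$$
Applying (3) to $g$ now yields
$$\mathcal L(U)\le6\lambda\mathcal E(U)+7\lambda R+C\beta[i,j]\le34\lambda\mathcal E(U)+C\beta[i,j].$$
Since $34\lambda\le1/8$, the lemma follows. ∎

### B.2 Proof of Lemma 2

Both claims are trivial for $i=j$, so assume $i<j$. Expanding the square shows that every test satisfies
$$\mathcal L(U^2)=2\sum_h\langle z_h,U_h(U_h-\mathbf P_h^\top U_{h+1})\rangle-\mathcal E(U).\tag{7}$$
Composing a test with a $1$-Lipschitz function that fixes zero gives a test and does not increase $\mathcal E$.

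**Part 1.** Let $p=\mathbf P_{i:j}z_i$ and $\Delta=\Delta(z_j,p)$. Define a test on $(i,j]$ by
$$V_j=\frac{z_j-p}{z_j+p},\qquad V_h=\mathbf P_h^\top V_{h+1}\quad(i<h<j).$$
Telescoping gives $\mathcal L(V)=\langle z_j-p,V_j\rangle=\Delta$. By (7),
$$\mathcal L(V^2)=2\langle z_j,V_j^2\rangle-\mathcal E(V)\le2\Delta-\mathcal E(V).$$
Lemma 1, applied to $V/2-V^2/8$, gives
$$\Delta/4+\mathcal E(V)/8\le\mathcal E(V)/8+C\beta[i,j].$$

**Part 2.** Define a test $W$ on $(i,j]$ backward in time. Set $W_h=1$ on $\{p_h>3S_h\}$ and $W_h=\mathbf P_h^\top W_{h+1}$ elsewhere. Then $0\le W\le1$. For $i<h\le j$, the function $r_h=W_h-\mathbf P_h^\top W_{h+1}$ is nonnegative and vanishes where $p_h\le3S_h$. Consequently,
$$\langle p_h,W_h\rangle=\|(p_h-3S_h)_+\|_1+3\langle S_h,r_h\rangle+\langle p_{h+1},W_{h+1}\rangle.$$

Put $A=\langle y_{i+1},W_{i+1}\rangle$ and $B=\sum_{h=i+1}^j\langle z_h,r_h\rangle$. No mass is clipped at level $i$, so $p_{i+1}=y_{i+1}$. Summing the last display and using $z_h\le S_h$ shows that the total clipped mass is at most $A-3B$.

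We also have $\mathcal L(W)=B-A$, and (7) gives $\mathcal L(W^2)\le2B-\mathcal E(W)$. Lemma 1, applied to $-(W+W^2)/3$, gives
$$\tfrac13\big(A-3B+\mathcal E(W)\big)\le\tfrac18\mathcal E(W)+C\beta[i,j].$$
Thus $A-3B\le C\beta[i,j]$. ∎

### B.3 Proof of Lemma 3

Fix $h$ and condition on the data at higher levels, which determine $g_{h+1}$. Put $\theta=1/144$ and $n=k_hm$.

For $\mathbf v=(v,v')$, write $\alpha=\chi(v,v')$. Since $v,v'\in[0,3]$, we have $\alpha\le3$ and $(v'-v)^2\le6\alpha$. For $t\in[0,1]$ it follows that
$$|\partial_tu_{\mathbf v}|=|v'-v-2\alpha t|\le6\sqrt\alpha.\tag{8}$$
In particular $|\theta Z_s|\le1/2$, so all $\omega_s(\mathbf v)$ are positive.

The first-order optimality condition for $t_s(x)$ gives $\sum_{\mathbf v}\omega_s(\mathbf v)Z_s(\mathbf v)\le0$. The total weight therefore never increases, and
$$\omega_{n+1}(\mathbf v)\le|\mathcal I_h|.\tag{9}$$

Define the convex functional
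$$\Phi_{\mathbf v}(g)=E_h\Big[u_{\mathbf v}(x,g_{h+1}(x'))-u_{\mathbf v}(x,g(x))+\tfrac12\alpha(x)\big(g_{h+1}(x')-g(x)\big)^2\Big].$$
Let $\mathbb E_s$ denote expectation over the $s$-th tuple given the earlier ones. We have the identity
$$(t'-t)\,\partial_tu_{\mathbf v}(x,t)=u_{\mathbf v}(x,t')-u_{\mathbf v}(x,t)+\alpha(t'-t)^2.$$
By (8), $2\theta Z_s^2\le\frac12\pi_h(a\mid x)\,\alpha\,(g_{h+1}(x')-t_s(x))^2$. Together these give
$$\mathbb E_s[Z_s-2\theta Z_s^2]\ge\frac{\Phi_{\mathbf v}(t_s)}{k_hK}.$$
Since $1/(1+b)\le1-b+2b^2$ for $b\ge-1/2$,
$$\mathbb E_s\left[\frac1{1+\theta Z_s}\right]\le\exp\left(-\frac{\theta\,\Phi_{\mathbf v}(t_s)}{k_hK}\right).$$
Iterating this inequality gives
$$\mathbb E\left[\frac{\exp\big(\frac{\theta}{k_hK}\sum_{s\le n}\Phi_{\mathbf v}(t_s)\big)}{\omega_{n+1}(\mathbf v)}\right]\le1.$$
By (9) and convexity, $\mathbb E\exp(\theta m\Phi_{\mathbf v}(g_h)/K)\le|\mathcal I_h|$.

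Let $\zeta_h=\max_{\mathbf v}\Phi_{\mathbf v}(g_h)$, which is nonnegative because $(0,0)\in\mathcal I_h$. The conditional mean of $\exp(\theta m\zeta_h/K)$ is at most $|\mathcal I_h|^2$. Iterate over levels and apply Markov's inequality. With the stated probability,
$$\sum_{h<T}\zeta_h\le\frac K{\theta m}\Big(2\sum_{h<T}\log|\mathcal I_h|+\log\frac{4|\mathcal Q|}\delta\Big)\le C(H\eta+\nu).$$

Finally, homogeneity of $\chi$ gives $E_h[u_{\mathbf v}(x,g_h(x))]=\Psi(p,q;g_h)$. By (1) and $1-g_{h+1}^2\ge0$,
$$E_h[u_{\mathbf v}(x,g_{h+1}(x'))]\ge\Psi(\mathbf P_hp,\mathbf P_hq;g_{h+1}).$$
Thus $\Phi_{\mathbf v}(g_h)\le\zeta_h$ implies (4). ∎

### B.4 Proof of Lemma 4

Write $b=\beta[i,l-1]$. Let $p_h$ and $q_h$ be the clipped flows from $z_i$ and $z_j$, respectively. By Lemma 2, each loses at most $Cb$ mass before level $l$. Hence, for $j\le h\le l$,
$$\|p_h-\mathbf P_{i:h}z_i\|_1+\|q_h-\mathbf P_{j:h}z_j\|_1\le Cb.\tag{10}$$

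Fix $j\le h<l$, and let $\kappa_h$ be the total mass clipped from the two flows at this level. Both flows have mass at most $m$. Both lie in $\mathcal V_h^*$, apart from $q_j$, which equals $w_jS_j$. By Lemma 7, there is $(v,v')\in\mathcal I_h$ with
$$\|vS_h-p_h\wedge3S_h\|_1\le\eta,\qquad\|v'S_h-q_h\wedge3S_h\|_1\le\eta.$$
The potential $\Psi$ is $4$-Lipschitz in $\ell_1$ in each of its first two arguments. Therefore (4) gives
$$\Psi(p_{h+1},q_{h+1};g_{h+1})\le\Psi(p_h,q_h;g_h)+\zeta_h+4\kappa_h+16\eta.$$
Sum over $h$ and use $0\le1-g_h^2\le1$ to obtain
$$\langle q_l-p_l,g_l\rangle-\langle q_j-p_j,g_j\rangle\le\Delta(p_j,q_j)+\zeta[j,l-1]+Cb.$$
By (10) and Lemma 2, $\Delta(p_j,q_j)\le Cb$. By (10) again, the left side is within $Cb$ of the pairing in the lemma. Exchanging the two flows gives the opposite sign. ∎

### B.5 Proof of Theorem 1

Fix a query and condition on a first dataset for which Lemma 3 holds.

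**Bias.** Put $b_h=\mathbf P_h^\top g_{h+1}-g_h$. Telescoping gives $J=\langle d_0,g_0\rangle+\sum_{h<T}\langle d_h^\pi,b_h\rangle$, so
$$\mathbb E\hat J-J=\sum_{h<T}\langle z_h-d_h^\pi,b_h\rangle.$$

For $j\ge1$, let $\ell(j)$ be the largest power of two dividing $j$, and put
$$e_j=z_j-\mathbf P_{j-\ell(j):j}\,z_{j-\ell(j)}.$$
Start at $h$ and repeatedly apply $j\mapsto j-\ell(j)$, which clears the lowest nonzero binary digit. The positive integers visited are exactly those with $j\le h<j+\ell(j)$. Since $z_0=d_0$, telescoping along this sequence gives
$$z_h-d_h^\pi=\sum_{j\ge1:\ j\le h<j+\ell(j)}\mathbf P_{j:h}e_j.$$
With $j^+=\min(j+\ell(j),T)$, it follows that
$$\mathbb E\hat J-J=\sum_{j=1}^{T-1}\langle e_j,\mathbf P_{j:j^+}^\top g_{j^+}-g_j\rangle.$$

For each fixed value of $\ell(j)$, the intervals $[j-\ell(j),j^+-1]$ are disjoint. There are at most $\log_2(2H)$ such values. Lemma 4 therefore gives
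$$|\mathbb E\hat J-J|\le C(H\eta+\nu)\log(2H).$$

**Variance.** Let $B=\sum_{h<T}E_h[w_h(\nabla_hg)^2]$. Put $U_h=g_h(1-g_h)$ for $0<h<T$, and $U_h=0$ otherwise.

Apply (4) with $(v,v')=(0,w_h)$. We have $\Psi(0,z;g)=\langle z,1+g(1-g)\rangle$, and $\mathbf P_h$ preserves mass. Summing over $h$ gives
$$B/2\le1/4+\mathcal L(U)+\sum_{h<T}\zeta_h.$$
The map $t\mapsto t(1-t)$ is $1$-Lipschitz on $[0,1]$ with values in $[0,1/4]$. Hence
$$\mathcal E(U)\le B+(1+\|z_{T-1}\|_1)/16.$$
By (1) and Lemma 2, $\|z_{T-1}\|_1\le3+CH\eta$. Lemma 1 now yields $B\le C(1+H\eta+\nu)$.

The random part of $\hat J$ is a sum of independent terms, each bounded by $K/m$. Their variances sum to at most $KB/m$. By Bernstein's inequality, with probability at least $1-\delta/(4|\mathcal Q|)$,
$$|\hat J-\mathbb E\hat J|\le C(\sqrt{\nu B}+\nu)\le C(\sqrt\nu+H\eta+\nu).$$
A union bound over the queries completes the proof. ∎

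## Appendix C: Online exploration proofs (Section 4)

Since $\eta\le1$ and $C_0$ is large, $1+1300\,\mathsf d\log m\le m$. Thus $k_h\le m$ throughout Algorithm 2.

### C.1 Concentration

**Lemma 6.** With probability at least $1-\delta/2$, the following hold after every batch of Algorithm 2.

1. For every $\pi\in\Pi$, there are $\xi_h\ge0$ with $\sum_h\xi_h\le H\eta$ such that
$$E_h[w(t-2\lambda t^2)]-\xi_h\le\hat E_h[w(t-\lambda t^2)]\le E_h[wt]+\xi_h$$
for all $w\in\mathcal W_h$ and $t=g(x)-g'(x')$ with $g\in\mathcal G_h$, $g'\in\mathcal G_{h+1}$.
2. For all $1\le h<H$ and $f\in\mathcal F_h$,
$$\tfrac12\langle S_h,f\rangle-\eta\le\hat S_h(f)\le2\langle S_h,f\rangle+\eta.$$
The same inequalities relate each on-policy mean $\hat p_h(f)$ to $\langle d_h^\pi,f\rangle$.

*Proof.* If $|\theta X|\le1$, the inequality $e^b\le1+b+b^2$ for $|b|\le1$ gives
$$\mathbb E\exp\big(\theta(X-\mathbb EX)-\theta^2\mathbb EX^2\big)\le1.\tag{11}$$

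Fix $\pi$ and, at each level, one function $F_h=\pm w(t-\lambda t^2)$. Then $|F_h|\le3$ and $F_h^2\le4wt^2$. Apply (11) conditionally to each tuple, with $X=\pi_h(a\mid x)F_h(x,x')$ and $\theta=\lambda/4$. The product over all tuples, in order of collection, is a nonnegative supermartingale.

At level $h$, the conditional means sum to $(m/K)E_h[F_h]$. The conditional second moments sum to at most $(m/K)E_h[F_h^2]$. Apply Ville's inequality and a union bound over $\pi$ and the sequences $(F_h)$. With probability at least $1-\delta/4$, after every batch,
$$\sum_h\big(\hat E_h[F_h]-E_h[F_h]-\theta E_h[F_h^2]\big)\le\frac K{\theta m}\log\frac{4|\Pi|\prod_h2|\mathcal W_h||\mathcal G_h||\mathcal G_{h+1}|}{\delta}\le H\eta.$$
Let $\xi_h$ be the maximum of the $h$-th summand over $F_h$. It is nonnegative because $F_h=0$ is allowed. This proves part 1.

For part 2, use (11) with $X=\pm f(x)$ and $\theta=1/2$. Apply Ville's inequality with a union bound over signs, levels, functions and the at most $Hm$ on-policy batches. ∎

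### C.2 Proof of Lemma 5

The episode bound follows from the abort rule. For the other claims, work on the event of Lemma 6.

**Certificates give balanced weights.** Lemma 6 turns the certificate inequality into (3), with $\beta_h=\eta_h+\xi_h+\eta$. These numbers sum to at most $25H\eta$.

**Covered policies have certificates.** Suppose $\|(d_h^\pi-S_h)_+\|_1\le10\eta$ for all $h\in[H]$. By Lemma 7, there are weights with $\|z_h-d_h^\pi\wedge S_h\|_1\le\eta$. Then $\|z_h-d_h^\pi\|_1\le11\eta$ and $\|z_h-y_h\|_1\le22\eta$. Every test on $(i,j]$ therefore has $\mathcal L(g)\le22(j-i)\eta$. By Lemma 6, the choice $\eta_h=22\eta+\xi_h$ gives a certificate.

**Each addition makes progress.** If $\pi$ has no certificate, the preceding paragraph and Lemma 7 give $h\ge1$ and $f\in\mathcal F_h$ with $\langle d_h^\pi-S_h,f\rangle\ge9\eta$. By Lemma 6, this pair has score at least $13\eta/4$.

The score of any pair is at most $2\langle d_h^\pi,f\rangle-\frac18\langle S_h,f\rangle+5\eta/4$. The selected pair therefore satisfies
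$$\langle d_h^\pi,f\rangle\ge\tfrac1{16}\langle S_h,f\rangle+\eta.\tag{12}$$

**The covers stay small.** Fix a level $h\ge1$, and let $p_1,\dots,p_k\in\mathcal V_h^*$ be the occupancies in its cover, in order. By John's theorem, $\mathcal V_h^*$ has a Euclidean norm satisfying $\|p\|_1\le|p|\le\sqrt{\mathsf d}\,\|p\|_1$. Work in orthonormal coordinates for this norm.

For $s\ge2$, let $f_s$ be the function selected when $p_s$ was added. Represent $p\mapsto\langle p,f_s\rangle$ by a vector $\vartheta_s$, so $0<|\vartheta_s|\le1$. Put $A_s=\eta^2I+\sum_{r<s}p_rp_r^\top$. Nonnegativity and (12) give
$$\|\vartheta_s\|_{A_s}\le\eta+\sum_{r<s}\langle p_r,f_s\rangle\le16\langle p_s,f_s\rangle\le16\|p_s\|_{A_s^{-1}}\|\vartheta_s\|_{A_s}.$$
Thus $\det A_{s+1}\ge(257/256)\det A_s$. Since $k,\mathsf d\le m$ and $\eta\ge1/m$,
$$(257/256)^{k-1}\le(1+k\mathsf d/\eta^2)^{\mathsf d}\le m^{5\mathsf d}.$$
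Hence $k\le1300\,\mathsf d\log m$, and the algorithm does not abort. ∎

### C.3 Proofs of Theorem 2 and Corollary 1

For the queries in (5), $\log|\mathcal Q|=O(\mathsf d\log m+\log(H|\Pi||\Upsilon|))$. By (2), some
$$m=\tilde O\left(\frac{K(\mathsf d+\log(|\Pi||\Upsilon|/\delta))}{\varepsilon^2}+\frac{KH(\mathsf d+\log(|\Upsilon|/\delta))}{\varepsilon}\right)$$
makes $\eta\le1$ and makes the error in Theorem 1 at most $\varepsilon/8$. By Lemma 5, all queries have this accuracy with probability at least $1-\delta$.

The feasible set in (5) is compact and contains $d_h^\pi$. So $u=\hat d_h^\pi-d_h^\pi$ satisfies $|\langle u,f\rangle|\le\varepsilon/4$ for all $f\in\mathcal F_h$. It lies in a sum of two candidate spaces and has integral zero. Lemma 7 gives
$$(1/2-m^{-2})\|u\|_1\le\varepsilon/4,$$
so $\|u\|_1\le\varepsilon$. Exploration and the two fresh datasets use $O(m\mathsf dH\log m)$ episodes in total. This proves Theorem 2.

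For the first claim of Corollary 1, apply Theorem 2 at accuracy $\varepsilon/(2H)$ and maximize the estimated return. For the second, use only the queries $(\pi,h,\sum_a\pi_h(a\mid\cdot)R_h(\cdot,a))$ with $1\le h<H$, where $R_h$ is the reward. There are at most $H|\Pi|$ of them, and the level-zero reward is known. Apply Lemma 5 and Theorem 1 at accuracy $\varepsilon/(2H)$. ∎

## Appendix D: Hardness proofs (Section 5)

Number the actions $0,\dots,K-1$. Let $D$ be the largest power of two not exceeding $\mathsf d/8$. All constructions use a complete binary tree with $D$ leaves. At internal nodes, action $0$ moves left and every other action moves right. Other symbols introduced in this appendix are local to it.

### D.1 Proof of Theorem 3, part 1

The agent starts in a waiting state. Action $0$ stays there, and every other action moves to the root. An action at a leaf produces an *outcome* state, after which the agent enters a sink.

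A *cell* consists of a level in $[1+\log_2D,H-2]$, a leaf and a nonzero action. The number $M$ of cells satisfies $c\,\mathsf dKH\le M\le\mathsf dKH$. Each cell is reached surely by some deterministic Markov policy, and an episode visits at most one cell. Leaf actions that are not cells produce uniform outcomes.

**The terms $\mathsf d$ and $\log N_\Pi$.** Put $\gamma=20\varepsilon\le1/2$. We use two families with known features. Both are indexed by signs $\sigma_{e,i}$, where $e$ is a cell and $i\in[r]$.

- In the first family, $r=D$. Cell $e$ produces the outcome $(i,s)\in[r]\times\{\pm1\}$ with probability $(1+\gamma\sigma_{e,i}s)/(2r)$. There are $4D+1\le\mathsf d$ states, so indicator features suffice. The class $\Pi$ has one policy per cell.

- In the second family, $r=\lfloor\log_2(N_\Pi/M)\rfloor\ge c\log N_\Pi$. Each leaf displays a uniform context $i\in[r]$. Cell $e$ produces $s\in\{\pm1\}$ with probability $(1+\gamma\sigma_{e,i}s)/2$. Each leaf needs only one feature, the uniform density on its contexts. For every $e$ and $I\subseteq[r]$, the class $\Pi$ contains a policy that reaches the leaf of $e$ at its level. It takes the action of $e$ if $i\in I$, and action $0$ otherwise.

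Suppose two sign arrays differ in a fraction $\rho$ of the coordinates of one cell. Then some occupancy differs by at least $\gamma\rho$ in $\ell_1$. This is immediate in the first family. In the second, split the disagreements by direction and let $I$ be the larger part.

Consequently, from $\varepsilon$-accurate estimates one can recover all but a fraction $2\varepsilon/\gamma=1/10$ of the signs, by choosing any array consistent with the estimates. Allowing for the failure event, the expected fraction of wrong signs is at most $1/5$.

Let $\mathbb P_\sigma$ be the law of the interaction, and let $\sigma^{e,i}$ denote $\sigma$ with one sign flipped. Each episode visits at most one cell, so the chain rule gives
$$\sum_{e,i}\mathrm{KL}(\mathbb P_\sigma\,\|\,\mathbb P_{\sigma^{e,i}})\le N\gamma\log\frac{1+\gamma}{1-\gamma}\le4\gamma^2N.$$
For uniform $\sigma$, Assouad's argument and Pinsker's inequality show that the expected fraction of wrong signs is at least
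$$\tfrac12\Big(1-\sqrt{2\gamma^2N/(Mr)}\Big).$$
Therefore $N\ge cMr/\varepsilon^2$ in both families.

**The term $\log N_\Upsilon$.** Assume $N_\Upsilon\ge2$, and let $B$ be the largest power of two not exceeding it. Use $B$ outcomes, and let $\psi_1,\dots,\psi_{B-1}$ be the nonconstant Walsh functions on them. Again $\Pi$ has one policy per cell.

In the null model, every outcome is uniform. Choose a cell $e$ with at most $N/M$ expected visits under the null. In alternative $j$, that cell has outcome distribution $(1+3\varepsilon\psi_j)/B$. The candidate features consist of the indicators of the non-outcome states, together with $1/B$ and $\psi_j/B$ on the outcomes. There are $B-1$ candidates.

Put $n=\lfloor10N/M\rfloor$. Consider the event that $e$ is visited at most $n$ times and its estimated outcome distribution is within $\varepsilon$ of uniform. Its probability is at least $0.8$ under the null and at most $0.1$ under each alternative.

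Draw the successive outcomes of $e$ in advance. The event depends only on the first $n$ of them and on randomness common to all models. So the null and the uniform mixture of alternatives give these $n$ outcomes laws at total variation distance at least $0.7$. Their chi-squared divergence is therefore at least $1$. By orthogonality, it equals
$$\frac{(1+9\varepsilon^2)^n-1}{B-1}.$$
Hence $n\ge\log B/(9\varepsilon^2)$. Taking the largest of the three bounds proves part 1. ∎

### D.2 Proof of Theorem 3, part 2

Set
$$q=2^{4\tau},\qquad k=\left\lfloor\frac{\log_2N_\Upsilon}{4\tau}\right\rfloor,\qquad G=\left\lfloor\frac H{3\tau}\right\rfloor.$$
If $k=0$, the claim follows from the $\log N_\Pi$ term of part 1. If $G=0$, it follows from the $\log N_\Upsilon$ term. So assume $k,G\ge1$, and put
$$J=\lfloor G/(16\varepsilon)\rfloor\ge2G,\qquad Q=D(K-1)J.$$
The definition of $\tau$ ensures $kQ\le2^\tau$.

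**Construction.** The MDP has $G$ consecutive stages. In each stage, the agent descends the tree and sees a uniform context in $[J]$ at the leaf. Action $0$ then waits until the next stage. Any other action starts a *probe*, which enters a lock of length $\tau$.

Each stage has a secret, consisting of one of the $Q$ triples (leaf, context, nonzero action) and a code in $\{0,1\}^\tau$. A probe starts *good* exactly when it uses the secret triple. It stays good while the bits $\mathbf 1[a\ne0]$ match the code, and otherwise it is *bad*. After the lock, good probes enter an absorbing winning state and bad probes enter an absorbing losing state. An episode therefore contains at most one probe. Each stage has length at most $2\tau$, so all stages finish by level $H-1$.

Each lock level $h$ has a polynomial $f_h$ over $\mathbb F_q$ of degree less than $k$. The state at that level is a point of $\mathbb F_q^2$. It is uniform on the graph of $f_h$ for a good probe, and uniform off the graph for a bad probe. The state determines the status, so the process is an MDP.

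As features, use the uniform densities on each tree node (with its contexts), on the waiting, winning and losing states, and on the graph and its complement. This takes $2D+4\le\mathsf d$ coordinates and gives $q^k\le N_\Upsilon$ candidates.

A policy in $\Pi$ guesses one secret per stage. It goes to the guessed leaf, probes with the guessed action only at the guessed context, and enters the guessed code. Thus $|\Pi|\le(Q2^\tau)^G\le2^H$. Draw all secrets and polynomials independently and uniformly.

**Accurate estimates reveal most secrets.** Every policy in $\Pi$ reaches stage $t$ with probability $(1-1/J)^{t-1}\ge1/2$. Each wrong guess therefore lowers its winning probability by at least $1/(2J)\ge8\varepsilon/G$.

Select the policy with the largest estimated winning probability. When the estimates are accurate, it is $2\varepsilon$-optimal in $\Pi$ and has at most $G/4$ wrong guesses. Its expected number of correct guesses is thus at least $0.9\cdot3G/4\ge2G/3$.

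**Each secret requires many probes.** Let $n_t$ count the probes of stage $t$, and put $n=\lfloor kQ/20\rfloor$. We claim that
$$\Pr(\text{guess }t\text{ is correct and }n_t\le n)\le1/3.\tag{13}$$

Stop the interaction at the first of the following events in stage $t$:

- (i) probe number $n+1$ starts;
- (ii) a $(k+1)$-th probe with the secret triple starts;
- (iii) a probe with the secret triple completes the secret code.

Until then, each level of this lock emits at most $n$ bad states and $k$ good states. Draw these lists in advance. Given the lists, the secret and the randomness outside this lock, we can simulate the stopped interaction by tracking each probe's status. The simulation makes no further use of this lock's polynomials.

Conditionally on $f_h$, a bad state is within total variation $1/q$ of a uniform point. The $k$ good states have distinct first coordinates except with probability at most $k^2/q$. When they are distinct, polynomial interpolation shows that their second coordinates are independent and uniform. Replacing all lists by independent uniform points therefore changes probabilities by at most
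$$\tau(n+k^2)/q\le2\tau4^{-\tau}.$$

After this replacement, the stopped interaction has the same law as in an ideal process where this lock always emits uniform points and always loses. The ideal transcript is independent of the stage's secret. Among its first $n$ probes, event (ii) has probability at most $n/(kQ)\le1/20$, by Markov's inequality. Event (iii) has probability at most $n/(Q2^\tau)\le1/20$. Its final guess is correct with probability at most $2^{-\tau}$.

The event in (13) requires either a stop of type (ii) or (iii), or a correct guess without a stop. Its probability is at most $1/10+2^{-\tau}+2\tau4^{-\tau}\le1/3$, since $\tau\ge5$. This proves (13).

It follows that $\sum_t\Pr(n_t>n)\ge G/3$. Since $\sum_tn_t\le N$,
$$N\ge\frac{(n+1)G}3\ge\frac{kQG}{60}\ge\frac{c\,\mathsf dKH^2\log N_\Upsilon}{\varepsilon\tau^3}.\qquad∎$$

## Appendix E: Auxiliary lemma

**Lemma 7 (Approximation).** Let $\mathcal V\subset L^1$ be finite-dimensional.

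1. Suppose $u,p\in\mathcal V$, $p\ge0$ and $\|u\|_1,\|p\|_1\le3m$. Then some $r\in\mathcal R(\mathcal V)$ satisfies $\langle p,|r-[u/p]|\rangle\le\eta$. If also $u\ge0$, then $\|r_+p-u\wedge p\|_1\le\eta$.
2. For every $u\in\mathcal V$, some $u'\in\mathcal N(\mathcal V)$ satisfies
$$\langle u,\mathbf 1[u'>0]\rangle\ge\|u_+\|_1-m^{-2}\|u\|_1.$$

*Proof.* For part 1, choose $u',p'\in3m\,\mathcal N(\mathcal V)$ within $3/m$ of $u,p$, and let $r=[u'/p']\in\mathcal R(\mathcal V)$. The quantity $p_+[u/p]$ is the median of $-p_+$, $u$ and $p_+$, so it is $1$-Lipschitz in each of $u$ and $p$. Pointwise,
$$p\,|r-[u/p]|\le|u-u'|+2|p-p'|.$$
The integral is at most $9/m\le\eta$. If $u\ge0$, then $p[u/p]=u\wedge p$, and replacing $r$ by $r_+$ does not increase the error.

For part 2, rescale so that $\|u\|_1=1$, and take $u'$ within $m^{-2}$ of $u$. Wherever $\mathbf 1[u>0]\ne\mathbf 1[u'>0]$, we have $|u|\le|u-u'|$. Integrating proves the claim. ∎
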